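# Beating Erlang's Formula for All Classes at Once: A Sharp Factor of Two in Loss Systems with Heterogeneous Arrivals

Claude

*Autonomous unpublished manuscript*

We study a loss system with $c$ servers and several Poisson classes of total load $\rho$. If customers are rejected only when all servers are busy, every class is lost with the probability $B$ given by Erlang's formula. No static policy lowers this probability for all classes at once. We show that state-dependent policies can, and we determine by how much. For arbitrary service-time distributions, and any policy that sees neither future arrivals nor the service time of the arriving customer, some class is lost with probability at least $B/(2-B)$. The factor two is sharp: when $\sqrt c\ll c-\rho\ll c$, there are systems with many exponential classes and widely separated service rates in which every class is lost with probability at most $(\frac12+o(1))B$. For fixed exponential service rates and arrival rates proportional to $c$, all classes can be strictly improved for large $c$ whenever the arrival rate per server lies strictly between the extreme service rates. In that case there are costs for which no class is worth admitting in every state with an idle server, even with two classes.

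(*Multichannel Queues; Loss Systems; Admission Control; Erlang's Formula*)

## 1. Introduction

Loss systems are usually sized by fixing a loss probability that no class of customers should exceed, and reading the number of servers from Erlang's formula. This presumes *complete sharing*, the policy that admits a customer whenever a server is idle.

Carrizosa, Conde, and Muñoz-Márquez (1998) showed that a cost criterion may call for rejecting some classes while servers are idle. They proved that the best static policy is a $c\mu$-rule, and left state-dependent policies open. Static rejection is always a trade, in which one class gains only if another loses. We ask whether information about the state can remove the trade, so that *every* class is lost less often than Erlang's formula predicts, and how large the common gain can be.

Our main result is that the largest possible gain is a factor of two. Under any nonanticipating policy, even one that knows the remaining processing times, some class has loss probability at least $B/(2-B)$ (Theorems 3.1 and 3.2). Large systems with many classes on separated time scales approach the ratio $1/2$ (Theorem 4.2). For each $c\ge 2$ and $\rho$, we also find the best common loss probability over all class structures, up to one server (Theorems 3.1 and 4.1). A strict improvement needs neither many classes nor separated scales: two exponential classes with different rates suffice in a large, critically loaded system (Theorem 5.2).

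Earlier comparisons of static and dynamic control concern a single reward. Levi and Radovanović (2010), Besbes et al. (2022), and Elmachtoub and Shi (2023) bound the fraction of the optimal revenue that a static rule earns, the last two by $15/19$. Hunt and Laws (1997) give asymptotically optimal trunk reservation policies. Such results do not control small loss probabilities. The elementary bound $\mathbb E(N-c)^+/\rho$, with $N$ Poisson of mean $\rho$, is of smaller order than $B$ when $c-\rho\gg\sqrt c$.

The closest work concerns a one-shot problem in which $c$ units are never returned and all requests must be served with the same probability. This is the magician's problem of Alaei (2014). Its Poisson version was analyzed by Wang et al. (2018), and its optimal rule was identified by Jiang et al. (2022). Our recursion (2.1) is a form of their differential equations, and our rule (4.2) is Alaei's. Aminian et al. (2026) show that Erlang's formula is the optimal guarantee among schemes whose outcome does not depend on the arrival order, and carry that guarantee over to reusable resources. To our knowledge, the two reductions between the loss system and the one-shot problem are new, as is the sharp comparison of the one-shot optimum with Erlang's formula.

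Our last result concerns the form of optimal policies. Trunk reservation is optimal for equal exponential rates (Miller 1969), and two classes with unequal rates admit optimal thresholds (Altman et al. 2001, Örmeci et al. 2001). Örmeci et al. give sufficient conditions for the existence of a *preferred* class, one that is admitted whenever a server is idle. Örmeci and van der Wal (2006) show that this can fail under Markov-modulated arrivals. We show that it can fail under Poisson arrivals, a case for which we know of no earlier example.

Section 2 describes the model. Section 3 gives the lower bounds, and §4 constructs policies that approach them. Section 5 treats given service rates, and §6 concludes. The more technical proofs are in the appendix.

## 2. The Model

There are $c$ identical servers, no waiting room and no preemption, and the system starts empty. Customers of class $i=1,\dots,n$ arrive in independent Poisson streams of rates $\lambda_i>0$. Their service times are independent, with tail function $\bar G_i$ and mean $s_i\in(0,\infty)$. Put $\rho_i=\lambda_is_i$ and $\rho=\sum_i\rho_i$.

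A *policy* admits a class-$i$ customer arriving at time $t$ with a probability $A_i(t)$, which is zero when all servers are busy. The processes $A_i$ are predictable with respect to the history of the arrivals, their service times, and any independent randomization. Thus a policy may know the remaining processing times of all earlier customers. It may not know future arrivals or the service time of the customer at hand. The *loss probability* of class $i$ is

$$b_i=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[1-A_i(t)]\,dt .$$

Under complete sharing, every $b_i$ equals

$$B=B(c,\rho)=\frac{\rho^c/c!}{\sum_{k=0}^c\rho^k/k!}.$$

A static policy retains a fixed fraction of each stream. If the retained load is $t\le\rho$, the carried load $\sum_i\rho_i(1-b_i)$ equals $t(1-B(c,t))$, which increases with $t$. Hence no static policy has $b_i<B$ for all $i$.

Let $b^*(c,\rho)$ be the infimum of $\max_i b_i$ over all systems with $c$ servers and total load $\rho$, and over all policies. When service times are exponential, we call a policy *stationary* if its admission probabilities depend only on the class and on the vector $x$ of numbers in service.

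We shall bound $b^*$ through a scalar recursion. For $\delta>0$ and $z\ge0$ define

$$f_0(z)=z,\qquad f_k=\mathcal Tf_{k-1},\qquad (\mathcal Tf)(z)=\int_0^ze^{-(z-u)}\,(f(u)-\delta)^+\,du. \tag{2.1}$$

The number $f_{c-1}(\rho)$ is continuous and nonincreasing in $\delta$, and positive for small $\delta$. So $f_{c-1}(\rho)=\delta$ has a unique root $\delta(c,\rho)>0$, and

$$f_{c-1}(\rho)\le\delta\iff\delta\ge\delta(c,\rho). \tag{2.2}$$

We set $\beta(c,\rho)=\delta(c,\rho)/(1+\delta(c,\rho))$.

Throughout, $E,E_1,E_2,\dots$ are independent unit exponential variables, and $\Gamma_k=E_1+\dots+E_k$. For a random variable $R\ge0$ we write $L_R(z)=\mathbb E(z-R)^+$.

**LEMMA 2.1.** *Let $R'=\max(R,\tau)+E$, where $\tau$ is real and $E$ is independent of $R$. If $f\ge L_R$ and $L_R(\tau)\ge\delta$, then $\mathcal Tf\ge L_{R'}$. The same holds with all three inequalities reversed.*

PROOF. We have $(L_R(u)-L_R(\tau))^+=L_{\max(R,\tau)}(u)$. Convolving this function with the exponential density gives $L_{R'}$. □

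Applying the lemma with equalities gives $f_k=L_{S_k}$, where

$$S_0=0,\qquad S_k=\max(S_{k-1},t_k)+E_k,\qquad f_{k-1}(t_k)=\delta. \tag{2.3}$$

For $k\ge1$, the function $f_k$ vanishes on $[0,t_k]$ and has a positive derivative afterwards. Hence $t_1<t_2<\cdots$, and $\delta(c,\rho)$ is the value of $\delta$ for which $t_c=\rho$.

## 3. Bounds for Every Policy

Consider the customers whose service, if granted, would be in progress at a given instant. Listed from oldest to youngest, they form a Poisson stream of total mass at most $\rho$. The policy decided on each of them before seeing the younger ones, and admitted at most $c$. So every policy implicitly solves the one-shot problem.

**THEOREM 3.1.** *For every system and every policy, $\max_ib_i\ge\beta(c,\rho)$.*

PROOF. We may assume $\max_ib_i<1$. Take $b\in(\max_ib_i,1)$ and $\delta=b/(1-b)$. Let $T$ be so large that $T^{-1}\int_0^T\mathbb E[1-A_i(t)]\,dt\le b$ for all $i$. Put

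$$\nu(a)=\sum_i\lambda_i\bar G_i(a),\qquad z(a)=\int_a^\infty\nu(u)\,du,$$

so that $z(0)=\rho$. Let $Y_t(a)$ be the number of customers in service at time $t$ who arrived before $t-a$, and define

$$\psi_k(a)=\frac1T\int_0^T\mathbb E\,(Y_t(a)-k)^+\,dt .$$

For $k\ge 0$, $(Y_t(a)-k)^+$ counts those among these customers who are preceded by at least $k$ others. The variable $Y_t(u)$ is determined before time $t-u$. The service time of a customer arriving at $t-u$ is independent of the past and of the decision. Setting $A_i=0$ at negative times, the compensation formula for Poisson processes gives

$$\mathbb E\,(Y_t(a)-k)^+=\sum_i\int_a^\infty\lambda_i\bar G_i(u)\,\mathbb E\big[A_i(t-u)\mathbf 1\{Y_t(u)\ge k\}\big]\,du .$$

Thus $\psi_k$ is absolutely continuous, nonincreasing, and zero for $a\ge T$. Now use

$$A\,\mathbf 1\{Y\ge k\}\ge(Y-k+1)^+-(Y-k)^+-(1-A)$$

and average over $t$. With $e(a)=\min(1,a/T)$, we obtain

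$$-\psi_k'\ge\nu\,(\psi_{k-1}-\psi_k-b-e)\quad\text{a.e.} \tag{3.1}$$

Let $\epsilon_T=\int_0^\infty\nu(a) e(a)\,da$, which tends to zero by dominated convergence. We claim that

$$\psi_k(a)\ge(1-b)f_k(z(a))-(k+1)\epsilon_T,\qquad k\ge0. \tag{3.2}$$

For $k=0$, integrate (3.1) using $\psi_{-1}-\psi_0=1$. For $k\ge1$, the function $-\psi_k'+\nu\psi_k$ is nonnegative. So (3.1) and the induction hypothesis give

$$-\psi_k'+\nu\psi_k\ge\nu\big[(1-b)(f_{k-1}(z)-\delta)^+-k\epsilon_T-e\big].$$

Since $z'=-\nu$,

$$\psi_k(a)=\int_a^\infty e^{-(z(a)-z(u))}\,(-\psi_k'+\nu\psi_k)(u)\,du .$$

Substituting the previous bound and using (2.1) proves (3.2).

Finally, $Y_t(0)\le c$. So $\psi_{c-1}(0)$ is the expected fraction of time during which all servers are busy, and this is at most $b$. Letting $T\to\infty$ in (3.2) gives $f_{c-1}(\rho)\le\delta$. By (2.2), $b\ge\beta(c,\rho)$. □

We next compare $\beta$ with Erlang's formula. Let $g_k$ and $Z_k$ be the density and the tail function of $\Gamma_k$. Then

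$$Z_{k+1}=Z_k+g_{k+1},\qquad g_{k+1}(t)=\frac tk\,g_k(t),\qquad B(k,t)=\frac{g_{k+1}(t)}{Z_{k+1}(t)}.$$

Fix $\eta\in(0,1)$ and put $\omega=\eta/(1-\eta)$. For $k\ge1$, let $\sigma_k$ be the load with $B(k,\sigma_k)=\eta$. Let $V_k$ be distributed as $\Gamma_k$ conditioned on $\Gamma_k>\sigma_k$.

**LEMMA 3.1.** *For every $k\ge1$,*

(a) $Z_{k+1}(\sigma_{k+1})\le Z_k(\sigma_k)$;

(b) $\sigma_{k+1}>\sigma_k$ *and* $L_{V_k}(\sigma_{k+1})\ge\omega/2$.

The proof is in the appendix.

**THEOREM 3.2.** *For all $c\ge1$ and $\rho>0$,*

$$\beta(c,\rho)\ge\frac{B(c,\rho)}{2-B(c,\rho)} .$$

PROOF. Take $\eta=B(c,\rho)$, so that $\sigma_c=\rho$, and take $\delta=\omega/2$. Put $V_0=0$. Since $\sigma_1=\omega$, the inequality $L_{V_k}(\sigma_{k+1})\ge\delta$ of Lemma 3.1(b) also holds for $k=0$.

We first show that $\max(V_k,\sigma_{k+1})+E$ is stochastically no larger than $V_{k+1}$. For $k=0$ the two laws coincide. For $k\ge1$, write $\sigma=\sigma_k$ and $\sigma'=\sigma_{k+1}$. By lack of memory, both laws are mixtures of the same two components:

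- the law of $\sigma'+E$;
- the stochastically larger law of $\Gamma_{k+1}$ given $\Gamma_k>\sigma'$.

The weight of the larger component is $Z_k(\sigma')/Z_k(\sigma)$ in the first law and $Z_k(\sigma')/Z_{k+1}(\sigma')$ in the second. Lemma 3.1(a) gives the comparison.

Lemma 2.1 now yields $f_k\ge L_{V_k}$ for all $k$, by induction. In particular, $f_{c-1}(\rho)\ge L_{V_{c-1}}(\sigma_c)\ge\delta$. Hence $\delta(c,\rho)\ge\omega/2$, which is the assertion. □

REMARK 3.1. Whatever policy is used, a loss probability of at most $b$ for all classes requires $B(c,\rho)\le2b/(1+b)$.

EXAMPLE 3.1. For $\rho=c$, the number $1-\beta(c,c)$ is the constant $\gamma_c^*$ of Jiang et al. (2022). We have $\beta(2,2)\approx0.385$ against $B(2,2)=0.4$, and $\beta(3,3)\approx0.326$ against $B(3,3)\approx0.346$. In these small systems little can be gained.

## 4. Finding a Nearly Optimal Rejection Policy

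We now run the reduction in the other direction. If service rates are far apart, each class sees the slower ones as frozen, so the classes claim servers in sequence, from slowest to fastest. We judge each arrival only by the customers that are at least as slow as it is. One spare server keeps the faster classes from blocking the slower ones.

**THEOREM 4.1.** *Let $c\ge2$, $\rho>0$ and $\epsilon>0$. There are a system with $c$ servers, total load $\rho$ and exponential service times, and a stationary policy, such that $b_i\le\beta(c-1,\rho)+\epsilon$ for all $i$. Consequently,*

$$\beta(c,\rho)\le b^*(c,\rho)\le\beta(c-1,\rho).$$

PROOF. *The one-shot rule.* Take $\delta=\delta(c-1,\rho)$ and $b=\delta/(1+\delta)$, so that $t_{c-1}=\rho$ in (2.3). Put $t_0=-1$, $F_0=1$, and $F_k=(1-b)(f_{k-1}-f_k)$ for $k\ge1$.

By (2.1), $f_k'=(f_{k-1}-\delta)^+-f_k$ for $k\ge1$. Together with (2.3), this shows that for all $k\ge0$ the difference $F_k(z)-b$ has the sign of $z-t_k$, and

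$$(1-b)f_k'=(F_k-b)^+. \tag{4.1}$$

Define

$$\alpha(z,k)=\begin{cases}0,&z\le t_k,\\[2pt] \dfrac{F_k(z)-b}{F_k(z)-F_{k+1}(z)},&t_k<z<t_{k+1},\\[8pt] 1,&z\ge t_{k+1}.\end{cases} \tag{4.2}$$

This function is continuous in $z$ and takes values in $[0,1]$. It vanishes when $z\le\rho$ and $k\ge c-1$. With $p_k=F_k-F_{k+1}$, (4.1) gives

$$\alpha(z,k)\,p_k=(F_k-b)^+-(F_{k+1}-b)^+=F_{k+1}' .$$

So $(p_k(z))_k$ solves the forward equations of the pure birth process that starts at $0$ and has rates $\alpha(z,k)$. Summing over $k$,

$$\sum_{k=0}^{c-1}\alpha(z,k)\,p_k(z)=1-b,\qquad0\le z\le\rho. \tag{4.3}$$

*An auxiliary system.* Take $n$ classes, each with load $\rho/n$, and service rates $\mu_j=K^j$. Write $\alpha_j(k)=\alpha(j\rho/n,k)$. Consider a system with unlimited servers that admits a class-$j$ arrival with probability $\alpha_j(x_1+\dots+x_j)$. Each coordinate stays below $c$, and the empty state is always accessible. So there is a unique stationary law $\pi_K$.

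Let $\pi$ be a limit point of $\pi_K$ as $K\to\infty$. Apply the stationarity equation to a function of $(x_1,\dots,x_j)$ and divide by $\mu_j$. The terms of the slower classes vanish in the limit.

Hence, under $\pi$ and given $x_1,\dots,x_{j-1}$ with sum $y$, the variable $x_j$ is stationary for the chain with birth rate $(\rho/n)\alpha_j(y+x_j)$ and death rate $x_j$. Its probability of being $r$ is proportional to

$$\frac{(\rho/n)^r}{r!}\prod_{l=0}^{r-1}\alpha_j(y+l).$$

This determines $\pi$, so $\pi_K\to\pi$.

Under $\pi$, the sums $X_j=x_1+\dots+x_j$ form a Markov chain in $j$, and $X_n\le c-1$. Up to errors $O(n^{-2})$, this chain moves from $y$ to $y+1$ with probability $(\rho/n)\alpha_j(y)$ and otherwise stays at $y$. Its laws therefore form an Euler scheme for the forward equations above, which are linear with continuous coefficients. By (4.3),

$$\max_j\big|\mathbb E_\pi\,\alpha_j(X_j)-(1-b)\big|\to0\qquad(n\to\infty). \tag{4.4}$$

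*The policy.* Run the auxiliary system on the actual arrivals. Admit a customer if the auxiliary system admits it and an actual server is idle. Customers admitted only by the auxiliary system receive simulated service times.

Every actual customer is also present in the auxiliary system. Since Poisson arrivals see time averages,

$$b_j\le1-\mathbb E_{\pi_K}\,\alpha_j(X_j)+\pi_K(X_n\ge c).$$

The last term tends to zero as $K\to\infty$. Choosing first $n$ by (4.4), and then $K$, gives $b_j\le b+\epsilon$ for all $j$.

The two systems together form a finite Markov chain. Replace each admission probability by its stationary conditional mean given the actual state. The marginal law of the actual state satisfies the balance equations of the resulting stationary policy, so the loss probabilities are unchanged. □

**LEMMA 4.1.** *If $c\to\infty$, $\rho/c\to1$ and $(c-\rho)/\sqrt c\to\infty$, then $\delta(c-1,\rho)\le(\frac12+o(1))B(c,\rho)$.*

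See the appendix for the proof.

**THEOREM 4.2.** *We always have $b^*(c,\rho)>\frac12B(c,\rho)$. If $c\to\infty$, $\rho/c\to1$ and $(c-\rho)/\sqrt c\to\infty$, then*

$$\frac{b^*(c,\rho)}{B(c,\rho)}\to\frac12 .$$

*The limit is approached with exponential service times and stationary policies.*

PROOF. Combine Theorems 3.1, 3.2 and 4.1 with Lemma 4.1, noting that $\beta\le\delta$. □

## 5. Systems with Given Service Rates

In this section service times are exponential with given rates $\mu_1\le\dots\le\mu_n$, and all policies are stationary. Let $|x|=\sum_ix_i$, and let $e_i$ be the $i$th unit vector.

Following Carrizosa et al., let $\Delta_i\ge0$ be the surcharge for rejecting a class-$i$ customer, with $\Delta\ne0$. The optimal saving rate $g=\max\sum_i\lambda_i\Delta_i(1-b_i)$ satisfies the optimality equation (Puterman 1994, Chapter 8)

$$g=\sum_j\mu_jx_j\big(v(x-e_j)-v(x)\big)+H(x), \tag{5.1}$$

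$$H(x)=\mathbf 1\{|x|<c\}\sum_j\lambda_j\big(\Delta_j+v(x+e_j)-v(x)\big)^+ .$$

The empty state is accessible from every state under every policy. So the solution with $v(0)=0$ is unique and continuous in $\Delta$.

Class $i$ is *preferred* if $\Delta_i\ge v(x)-v(x+e_i)$ for all $x$ with $|x|<c$. This refers to all such states, whether or not the optimal policy returns to them. At $x=ce_i$, equation (5.1) reads

$$v((c-1)e_i)-v(ce_i)=\frac{g}{c\mu_i}. \tag{5.2}$$

For the slowest class, a criterion of $c\mu$ type survives exactly.

**THEOREM 5.1.** *For all $i$ and all $|x|<c$, we have $v(x)-v(x+e_i)\le g/(c\mu_1)$. In particular, class 1 is preferred if and only if $\Delta_1\mu_1\ge g/c$.*

The proof is in the appendix.

**THEOREM 5.2.** *Fix the service rates and numbers $\Lambda_i>0$. Let $\lambda_i=c\Lambda_i$ and $\Lambda=\sum_i\Lambda_i$.*

(a) *If $\Lambda\le\mu_1$, then for every $c$ no stationary policy has $b_i<B$ for all $i$.*

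(b) *If $\mu_1<\Lambda<\mu_n$, then for all sufficiently large $c$ some stationary policy has $b_i<B$ for all $i$.*

PROOF. For (a), take all $\Delta_i=1$. Then $g\le c\Lambda\le c\mu_1$, so every class is preferred by Theorem 5.1. Hence complete sharing minimizes $\sum_i\lambda_ib_i$. Part (b) is proved in the appendix. □

REMARK 5.1. If $\rho\le c$, then either $\Lambda\le\mu_1$ or $\mu_1<\Lambda<\mu_n$. The theorem therefore decides every large system that is not overloaded.

**COROLLARY 5.1.** *Under the conditions of Theorem 5.2(b), for all sufficiently large $c$ there is a nonempty open set of positive surcharge vectors for which no class is preferred.*

PROOF. Normalize $\sum_i\Delta_i=1$, and let $C_i$ be the closed subset of the simplex on which class $i$ is preferred. By (5.2), $\Delta_i>0$ on $C_i$.

Suppose the sets $C_i$ cover the simplex. Then each face is covered by the sets indexed by its vertices. By the lemma of Knaster, Kuratowski, and Mazurkiewicz (1929), closed sets with this property have a common point. At that point complete sharing is optimal, which contradicts Theorem 5.2(b).

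The uncovered part of the simplex is therefore nonempty. It is also relatively open, so it contains positive vectors. □

EXAMPLE 5.1. Take two classes with $\mu_1=1$, $\mu_2=2$ and $\lambda_1=\lambda_2=2c/3$, so that $\rho=c$. For large $c$, both loss probabilities can be made smaller than $B(c,c)$, and for suitable surcharges neither class is preferred.

## 6. Conclusions

With heterogeneous service times, rejecting customers while servers are idle can benefit every class. Erlang's formula is then no longer the best attainable common loss probability. It remains within a factor of two of it for every nonanticipating policy, and no smaller factor holds for all systems.

The systems that approach this factor have many classes and widely separated service rates. For fixed rates we have proved a strict improvement but have not estimated its size, and Theorem 5.2 does not cover the overloaded case $\Lambda\ge\mu_n$. The exact position of $b^*(c,\rho)$ between the two bounds of Theorem 4.1 also remains open.

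## Appendix

PROOF OF LEMMA 3.1. Write $\sigma=\sigma_k$ and $\sigma'=\sigma_{k+1}$.

(a) This is the dispersive ordering of gamma laws (see Lewis and Thompson 1981); we include a proof. Define $\Phi$ on $[0,1]$ by $\Phi(Z_{k+1}(t))=g_{k+1}(t)$, an identity that also holds for $t<0$. At $p=Z_{k+1}(t)$ we have $\Phi'(p)=1-k/t$. So $\Phi$ is strictly concave. Since $\Phi(0)=0$, the ratio $\Phi(p)/p$ is strictly decreasing.

Put $p=Z_{k+1}(\sigma)$ and $p'=Z_{k+2}(\sigma')$. By Jensen's inequality,

$$\eta p'=g_{k+2}(\sigma')=\mathbb E\,\Phi\big(Z_{k+1}(\sigma'-E)\big)\le\Phi(p').$$

Since $\Phi(p)=\eta p$, it follows that $p'\le p$. Multiplying by $1-\eta$ gives (a).

(b) Compare the sums

$$\frac1{B(k,t)}=\sum_{j=0}^k\ \prod_{l=0}^{j-1}\frac{k-l}{t}$$

term by term. This gives the familiar economy of scale $B(k+1,(k+1)\sigma/k)\le B(k,\sigma)$ (Smith and Whitt 1981). Hence, with $d=\sigma'/(k+1)$, we have $\sigma\le\sigma'-d$.

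Let $A=B(k,\sigma')$ and $\zeta=Z_{k+1}(\sigma')/Z_k(\sigma)$, so that $\zeta\le1$ by (a). Let $\varphi$ be the distribution function of $V_k$. Then

$$\omega=\frac{g_{k+2}(\sigma')}{Z_{k+1}(\sigma')}=Ad,\qquad\varphi(\sigma')=1-\zeta(1-A)\ge A .$$

On $J=[\sigma'-d,\sigma']$ we have $\varphi'=g_k/Z_k(\sigma)$. Since $L_{V_k}(\sigma')\ge\int_J\varphi$, it suffices to show that

$$\varphi(\sigma'-u)\ge A(1-u/d),\qquad0\le u\le d. \tag{A.1}$$

If $\sigma'\ge k$, then $\sigma'-d\ge k^2/(k+1)>k-1$, so $g_k$ decreases on $J$. Thus $\varphi$ is concave and nonnegative on $J$, and (A.1) follows.

If $\sigma'<k$, then $g_{k+1}$ increases on $J$. For $t\in J$,

$$\varphi'(t)=\frac{k\,g_{k+1}(t)}{t\,Z_k(\sigma)}\le\frac{k\,g_{k+1}(\sigma')}{(\sigma'-d)\,Z_k(\sigma)}=\frac{\zeta A}{d}\le\frac Ad ,$$

which again gives (A.1). □

PROOF OF LEMMA 4.1. Put

$$m=c-2,\qquad\theta=\ln(m/\rho),\qquad d=\frac{\theta}{e^\theta-1},\qquad D=md-\rho .$$

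Then $\theta\to0$, $\theta\sqrt m\to\infty$, $1-d\sim\theta/2$ and $D\sim m\theta/2$.

For $0\le k\le m$ let $\tau_{k+1}=kd-D$, so that $\tau_{m+1}=\rho$. Define $R_0=0$, $R_k=\max(R_{k-1},\tau_k)+E_k$, and $I_k=L_{R_k}(\tau_{k+1})$. With $\delta=\max_kI_k$, Lemma 2.1 gives $f_m(\rho)\le I_m\le\delta$. By (2.2),

$$\delta(c-1,\rho)\le\max_{0\le k\le m}I_k .$$

If $\tau_{k+1}\le0$, then $I_k=0$. So fix $k$ with $\tau=\tau_{k+1}>0$.

*An explicit bound.* Let $W_l=ld-(E_k+\dots+E_{k-l+1})$. Unrolling the recursion gives $\tau-R_k=\min(W_k-D,W_1,\dots,W_k)$. Hence

$$(\tau-R_k)^+\le\mathbf 1\{W_k>D\}\,\Big(\min_{1\le l\le k}W_l\Big)^+ .$$

We use a cyclic identity of ballot type (see Takács 1967). If $W_k>0$, the sum of $(\min_{1\le l\le k}W_l)^+$ over the $k$ cyclic shifts of the increments equals $W_k$. To see this, extend the increments periodically and put $M_j=\min_{l\ge j}W_l$, with $W_0=0$. The $j$th shift contributes $M_{j+1}-M_j$, and $M_k-M_0=W_k$.

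The increments are exchangeable. So, with $N$ Poisson of mean $\tau$,

$$I_k\le\frac1k\,\mathbb E\big[(kd-\Gamma_k)\mathbf 1\{\Gamma_k<\tau\}\big]=\mathbb P(N=k)-(1-d)\,\mathbb P(N\ge k). \tag{A.2}$$

*Estimating the bound.* Stirling's inequality gives $\mathbb P(N=k)\le(2\pi k)^{-1/2}e^{-\ell(k)}$, where

$$\ell(k)=\tau-k+k\ln(k/\tau),\qquad\tau=kd-D .$$

Treat $k$ as a real variable. Then $\ell'(k)=\ln(k/\tau)+d(1-k/\tau)$, which vanishes at $k=m$. Also $\ell''(k)=D^2/(k\tau^2)\ge D^2/k^3$. Integrating twice, with $t=k/m$, gives

$$\mathbb P(N=k)\le q\,t^{-1/2}\exp\Big(-\frac{D^2}{2m}\,\frac{(1-t)^2}{t}\Big),\qquad q=\frac{e^{-\ell(m)}}{\sqrt{2\pi m}} . \tag{A.3}$$

Here $D^2/m\to\infty$, and $q\sim e^{-\rho}\rho^c/c!\le B(c,\rho)$.

Fix $t_0\in(0,1)$. For $t\le t_0$, (A.2) and (A.3) give $I_k=o(q)$ uniformly.

For $t\ge t_0$, put $r=\lfloor\sqrt m\rfloor$ and $y=\tau/(k+r)$. Uniformly in such $t$, we have $1-y\sim\theta(1+t)/(2t)$ and $y^r\to0$. Therefore

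$$(1-d)\,\frac{\mathbb P(N\ge k)}{\mathbb P(N=k)}\ge(1-d)\sum_{j=0}^ry^j=\frac t{1+t}+o(1).$$

By (A.2) and (A.3), $I_k\le q\,\big(t_0^{-1/2}/(1+t_0)+o(1)\big)$. Letting $t_0\uparrow1$ completes the proof. □

PROOF OF THEOREM 5.1. First, $v(x+e_i)\ge v(x+e_1)$. Indeed, couple the two extra customers so that the class-$i$ one leaves first, and let its system copy every decision of the other. So it suffices to prove the bound for $i=1$. The criterion then follows from (5.2).

Put $\kappa=g/c$ and $\phi(x)=v(x)+\kappa\sum_jx_j/\mu_j$. Equation (5.1) becomes

$$\sum_l\mu_lx_l\big(\phi(x-e_l)-\phi(x)\big)+H(x)=\kappa(c-|x|). \tag{A.4}$$

With $e_0=0$, define $u_j(x)=\phi(x+e_1)-\phi(x+e_j)$ for $0\le j\le n$ and $|x|<c$. We must show that $u_0\ge0$. Suppose the minimum of all the $u_j(x)$ is $-K<0$, attained at $(j,x)$. Necessarily $j\ne1$.

Suppose first that $j\ge2$, or that $j=0$ and $|x|<c-1$. Subtract (A.4) at $x+e_j$ from (A.4) at $x+e_1$. The right side is $0$ or $-\kappa$. The left side has three parts.

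- The customers in $x$ contribute $\sum_l\mu_lx_l(u_j(x-e_l)-u_j(x))\ge0$.
- The difference $H(x+e_1)-H(x+e_j)$ is nonnegative. Either both states are full, or the arguments of the positive parts differ by $u_j(x+e_l)-u_j(x)\ge0$.
- The extra customers contribute $(\mu_j-\mu_1)(u_0(x)-u_j(x))-\mu_1u_j(x)$ if $j\ge2$, and $-\mu_1u_0(x)$ if $j=0$. Either way this is at least $\mu_1K>0$.

This is a contradiction.

Hence $j=0$ and $y=x+e_1$ is full. By (A.4) at $y$, the number $u_0(x)$ is a convex combination of the numbers $\phi(y-e_l)-\phi(x)$, with weights proportional to $\mu_ly_l$. The term $l=1$ is zero and has positive weight. The others equal $u_l(x-e_l)\ge-K$. So $u_0(x)>-K$, again a contradiction. □

PROOF OF THEOREM 5.2(b). Suppose the assertion fails for infinitely many $c$.

*Consequences of optimality.* The loss vectors of stationary policies form a convex set, because the balance equations are linear in the state–action frequencies. Separate this set from $\{b:b_i<B\text{ for all }i\}$. We obtain $w\ge0$, $w\neq0$, such that complete sharing maximizes $\sum_iw_i\rho_i(1-b_i)$, which is the stationary mean of $w\cdot x$.

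Normalize the maximum to be $c$. Since $B\le\rho/(c+\rho)$, the vectors $w$ are bounded. Along a subsequence, $w\to\bar w$.

Let $h$ solve the Poisson equation of complete sharing. With $D_i(x)=h(x+e_i)-h(x)$, it reads

$$w\cdot x-c-\sum_i\mu_ix_iD_i(x-e_i)+\mathbf 1\{|x|<c\}\sum_i\lambda_iD_i(x)=0. \tag{A.5}$$

We claim that $0\le D_i\le w_i/\mu_i$.

If $D_i(x)<0$, reject class $i$ in state $x$ only. State $x$ keeps a positive stationary probability $\pi(x)$. By (A.5), the reward rises by $-\pi(x)\lambda_iD_i(x)>0$, which is impossible.

For the upper bound, take a maximizer $x$ of $D_i$ and subtract (A.5) at $x$ from (A.5) at $x+e_i$. Every term other than $w_i-\mu_iD_i(x)$ is nonpositive. This proves the claim.

Thus $h$ is nondecreasing, and Lipschitz uniformly in $c$. By Dynkin's formula, the state process $X$ of any stationary policy satisfies

$$\mathbb E\,h(X_t)-h(X_0)+\int_0^t(w\cdot\mathbb EX_s-c)\,ds\le0, \tag{A.6}$$

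with equality under complete sharing. At a full state $y$, (A.5) reads

$$\sum_i\mu_iy_iD_i(y-e_i)=w\cdot y-c. \tag{A.7}$$

Taking $y=ce_i$ shows that $w_i\ge1$ for all $i$.

*Step 1: $\bar w_i=1$ for all $i$.* Since $\mu_1<\Lambda$, there is a positive probability vector $\xi$ with $M=\mu\cdot\xi<\Lambda$. Start from full states $y^c$ with $y^c/c\to\xi$.

Let $p$ be a probability vector, and let $q>M$ satisfy $qp_i\le\Lambda_i$ for all $i$. Consider the static policy that admits class $i$ with probability $qp_i/\Lambda_i$ when a server is idle. For small $t$,

$$\limsup_{c\to\infty}\mathbb E\,\big|X_{t,i}/c-\xi_i-t(Mp_i-\mu_i\xi_i)\big|=O(t^2). \tag{A.8}$$

Indeed, with probability tending to one there are $O(ct)$ events in $[0,t]$, so $X_s/c=\xi+O(t)+o(1)$ on that interval. By the law of large numbers, class $i$ has $c\,(\mu_i\xi_it+O(t^2)+o(1))$ departures. The total departure rate stays below $q'c$ for some $q'<q$. So the number of idle servers is dominated by a stable $M/M/1$ queue started empty, and is $o(c)$. Hence there are $c\,(Mt+O(t^2)+o(1))$ admissions. Their classes are independent with law $p$, which proves (A.8).

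Complete sharing is the case $q=\Lambda$ and $p_i=p_i^0=\Lambda_i/\Lambda$. Let $u_i=Mp^0_i-\mu_i\xi_i$ be its velocity in (A.8), and note that $\sum_iu_i=0$. For small $\kappa>0$, the vector $p^0-\kappa u/M$ is also feasible for some $q>M$, because $Mp_i^0<\Lambda_i$. Its velocity is $(1-\kappa)u$.

Run complete sharing for a time $t$, and this second policy for a time $t/(1-\kappa)$. Both end at $c(\xi+tu)$, up to an expected error $c\,(O(t^2)+o(1))$. Subtract the equality (A.6) for the first from the inequality (A.6) for the second. Dividing by $c$ and using the Lipschitz bound gives

$$(\bar w\cdot\xi-1)\,\frac{\kappa t}{1-\kappa}\le O(t^2).$$

So $\bar w\cdot\xi\le1$. Since $\xi$ is positive and all $\bar w_i\ge1$, every $\bar w_i$ equals $1$.

*Step 2: the contradiction.* By Step 1, $\epsilon=\max_iw_i-1$ tends to zero. By (A.7), $D_i(y-e_i)\le\epsilon c/(\mu_1y_i)$ at every full state $y$ with $y_i\ge1$.

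Since $\Lambda<\mu_n$, we can now choose a positive probability vector $\xi$ with $\mu\cdot\xi>\Lambda$. Take full states $y^c$ with $y^c/c\to\xi$ and all coordinates at least $\gamma c$, for some fixed $\gamma>0$.

Any full state is reached from $y^c$ by at most $c$ exchanges, each removing a customer from a class in excess and adding one to a class in deficit. A removal does not increase $h$. An addition increases it by at most $\epsilon/(\gamma\mu_1)$. Since $h$ is nondecreasing, $\max h\le h(y^c)+o(c)$.

Under complete sharing started at $y^c$, we have $\mathbb E|X_s|\le\sum_iy_i^ce^{-\mu_is}+c\Lambda s$. Divide the equality (A.6) by $c$ and let $c\to\infty$. This gives

$$0\le\int_0^t\Big(\sum_i\xi_ie^{-\mu_is}+\Lambda s-1\Big)\,ds=\tfrac12(\Lambda-\mu\cdot\xi)\,t^2+O(t^3),$$

which is false for small $t>0$. □
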